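# Observer Design from Interval Estimates: Dimension-Free Optimality and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression encloses an unknown state matrix in entrywise intervals, and an observer gain must then stabilize every matrix in the enclosure. Even checking a given gain is NP-hard. We show that the design problem can nevertheless be approximated within a universal constant when the radii have the product form $a_ib_j$, which includes equal radii and the intervals produced by regression. One linear matrix inequality (LMI) gives a static gain whose worst-case decay rate is within a factor $4.57$ of that of the best linear time-invariant gain of any order. Against time-varying perturbations, nonlinear and adaptive gains improve on it by at most $O((\log n)^{1/4})$ in dimension $n$, and this order is attained. We also approximate the real stability radius of such an interval matrix within a constant factor in polynomial time. For general radii, approximating this radius within $n^{1-\varepsilon}$ is NP-hard.

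## 1 Introduction

Finite-sample identification returns a model together with an error bound, and robust design turns the two into a guarantee [2]. Ding, Wang, He, Chen and Guan [1] followed this route for observers. They estimate the dynamics by support vector regression (SVR), place an interval around each entry of $A$, and use Gershgorin discs to choose $L$ so that $A-LC$ is stable throughout the intervals. They note that the test is conservative and that the underlying design problem is hard. This leaves a basic question: how close can an efficient method come to the best gain that the intervals allow?

Exact answers are out of reach. Nonsingularity and stability of an interval matrix are NP-hard to decide [3,4], the associated margins are MAX-SNP-hard to approximate [5], and the general real structured singular value is inapproximable [6]. Exact results exist for other uncertainty models, notably the real stability radius in the spectral norm [11] and synthesis for rank-one uncertainty [12].

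The usual substitute is a common quadratic Lyapunov function [7]. Ben-Tal and Nemirovski [8] approximate the largest *quadratically* stable box within a factor $\pi/2$. That result does not bound the loss from requiring quadratic stability. For general matrix sets, quadratic norms can overestimate even the joint spectral radius by order $\sqrt n$ [9]. The closest result on a true margin is the semidefinite approximation of the nonsingularity radius by Hartman and Hladík (see [10]). It treats one prescribed real eigenvalue, whereas stability can be lost at any point of the unit circle.

Restricting the gain causes a further loss. Dynamic gains can stabilize families that static gains cannot [13], and nonlinear gains can outperform linear ones [14,15]. To our knowledge, no dimension-free bound on the combined loss was known for interval matrices. Table 1 summarizes the comparison.

**Table 1.** Guarantees for uncertain state matrices.

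| Work | Compared with | Gain design | Factor |
|---|---|---|---|
| [1] | true robust stability | yes | unbounded (Section 6.1) |
| [8] | quadratic stability radius | yes | $\pi/2$ |
| [9] | joint spectral radius | no | $\sqrt n$ |
| [10] | nonsingularity radius | no | constant |
| Theorem 1 | rate of the best dynamic linear gain | yes | $4.57$ |
| Theorem 2 | rate of the best nonlinear gain | yes | $\Theta((\log n)^{1/4})$ |
| Theorem 3 | true real stability radius | no | constant |

This paper makes three contributions.

- For product radii, a static LMI design is within a universal constant of every linear time-invariant (LTI) gain. The competing gain need only handle constant real perturbations.
- The largest possible advantage of nonlinear gains under time-varying perturbations is determined up to constants.
- The true stability radius of a given static gain is approximated within a constant factor. Without product form, this is shown to be impossible unless P = NP.

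Section 2 states the problem and Section 3 derives the intervals. Section 4 gives the design, and Section 5 analyzes its sub-optimality and the limits of computation. Section 6 contains examples and Section 7 concludes. Proofs are in the appendices, where auxiliary symbols are local.

**Notation.** Absolute values and the relation $\le$ act entrywise. We write $\operatorname{spr}$ for the spectral radius, $D_a=\operatorname{diag}(a)$, $\|x\|_P^2=x^\top Px$, and
$$\|E\|_{\infty\to1}=\max_{u,v\in[-1,1]^n}|u^\top Ev|.$$
The real Grothendieck constant is $K_G<1.783$ [17]. Running times refer to rational inputs in the bit model.

## 2 Problem Setup

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, independent $w_t\sim\mathcal N(0,\sigma_w^2I)$ and known $C$.

**Assumption 1.** Each row of $[A\;B]$ has Euclidean norm at most $M$.

Only Lemma 1 and Corollary 1 use this assumption. The matrix $A$ may be unstable.

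### 2.1 Data Collection

As in [1,2], we record states and inputs in $N$ independent roll-outs of length $T_0\ge2$. Each starts at zero and uses independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$, and $\sigma_u,\sigma_w>0$. The columns of $Z$ are the vectors $(x_{T_0-1},u_{T_0-1})$, and those of $X_+$ are the states $x_{T_0}$.

### 2.2 SVR Procedure

The quadratic-loss SVR of [1], with parameter $\gamma>0$, is the ridge estimate
$$[\tilde A\;\tilde B]=X_+Z^\top V^{-1},\qquad V=ZZ^\top+\gamma I.$$

### 2.3 Observer Synthesis

The error of the observer $\tilde x_{t+1}=\tilde A\tilde x_t+\tilde Bu_t+L(y_t-C\tilde x_t)$ has transition matrix $A-LC$. It is forced by noise and model mismatch. As in the gain design of [1], we study the unforced recursion:
$$e_{t+1}=(\tilde A+\Delta_t)e_t-\phi_t,\qquad |\Delta_t|\le R,\tag{1}$$
where $\Delta_t$ is real. The radius matrix has *product form* if $R=ab^\top$ with positive vectors $a,b$. We assume this unless stated otherwise.

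A static gain sets $\phi_t=LCe_t$. An LTI gain has a state $\zeta_t$ of any finite dimension, with
$$\phi_t=L_0Ce_t+L_1\zeta_t,\qquad \zeta_{t+1}=L_2Ce_t+L_3\zeta_t.$$
Let $\mathcal A(\Delta)$ be the resulting closed-loop matrix for constant $\Delta$. The first benchmark is
$$\rho_{\rm lin}(R)=\inf_{\text{LTI gains}}\ \max_{|\Delta|\le R}\operatorname{spr}\mathcal A(\Delta).$$

The second benchmark, $\rho_{\rm nl}(R)$, is the infimum of those $\rho>0$ for which some maps $\phi_t=\phi_t(Ce_0,\dots,Ce_t)$ give $\rho^{-t}e_t\to0$ for every $e_0$ and every sequence $|\Delta_t|\le R$. No regularity is required of these maps. Time variation is natural here, because a nonlinear law can learn a constant perturbation (compare [15]).

## 3 SVR Estimation Error Bound Analysis

Regression intervals have product form for every value of $\gamma$.

**Lemma 1.** *For $0<\delta<1$, set*
$$a_i=\sigma_w\sqrt{2\log(2n^2/\delta)}+\sqrt\gamma M,\qquad b_j=\sqrt{(V^{-1})_{jj}}\qquad(i,j\le n).$$
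*Then $|A-\tilde A|\le ab^\top$ with probability at least $1-\delta$. If $N\ge4\big(\sqrt{n+m}+\sqrt{2\log(1/\delta)}\big)^2$, then with probability at least $1-\delta$ all radii are at most*
$$r_N=\frac2{\sqrt N}\Big(\sqrt{2\log(2n^2/\delta)}+\frac{\sqrt\gamma M}{\sigma_w}\Big).$$

The proof is in Appendix A.

## 4 Results on Stable Gain Design

For a rate $\varrho>0$, seek a matrix $W$, a matrix $P\succ0$ and diagonal matrices $S,T\succ0$ such that
$$\begin{bmatrix}\varrho^2P-T&0&(P\tilde A-WC)^\top\\0&S&P\\P\tilde A-WC&P&P\end{bmatrix}\succeq0,\qquad a^\top Sa\le1,\qquad b^\top T^{-1}b\le1.\tag{2}$$
The last condition is equivalent to $T\succeq bb^\top$, so (2) is an LMI. Let $\rho_{\rm LMI}(R)$ be the infimum of the feasible rates. Condition (2) is a scaled small-gain test of a standard kind [7]. What is new is that it is nearly necessary.

**Theorem 1.** *Let $\tilde A$ and $C$ be arbitrary, and let $R$ have product form.*

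*(i) Every solution of (2) gives a static gain $L=P^{-1}W$ with*
$$\|(\tilde A+\Delta-LC)e\|_P\le\varrho\|e\|_P\quad\text{for all }e\text{ and all }|\Delta|\le R.$$

*(ii) For every $\theta>0$,*
$$\rho_{\rm LMI}(\theta R)\le(1+2K_G\theta)\,\rho_{\rm lin}(R).\tag{3}$$
*In particular, $\rho_{\rm lin}(R)\le\rho_{\rm LMI}(R)\le4.57\,\rho_{\rm lin}(R)$.*

*(iii) For fixed $\varepsilon>0$, one can compute in polynomial time a solution of (2) for the radii $\theta R$ whose rate is at most $1+\varepsilon$ times the right side of (3).*

The proof is in Appendix B. It compares gains on motions that no gain can detect. A *hidden trajectory* of length $k\ge1$ is a solution of
$$d_0=0,\qquad d_{j+1}=\tilde Ad_j+w_j,\qquad Cd_j=0\qquad(0\le j<k).$$
Here the $w_j$ are arbitrary vectors, and the endpoint $d_k$ may be visible. Matrices $\Phi_1,\Phi_2,\dots$ *reproduce hidden trajectories* if $d_k=\sum_{j<k}\Phi_{k-j}w_j$ for every such trajectory. Put $\|E\|_R=\|D_bED_a\|_{\infty\to1}$.

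**Lemma 2.** *If $\rho>\rho_{\rm lin}(R)$, some real matrices $\Phi_k$ reproduce hidden trajectories and satisfy $\|\Phi_k\|_R\le2\rho^k$ for all $k$.*

**Lemma 3.** *Let $c,\rho>0$. If real matrices $\Phi_k$ reproduce hidden trajectories and satisfy $\|\Phi_k\|_R\le c\rho^k$ for all $k$, then (2) is feasible for every $\varrho>(1+cK_G)\rho$.*

Lemma 2 uses the conformal map from gain-margin theory [16]. Lemma 3 applies Grothendieck's factorization to each $\Phi_k$ and averages the resulting weights. It then builds $P$ as a required supply in the sense of Willems [18].

**Remark 1.** Suppose some LTI gain has rate $\rho<1$ on the box. By (3), the LMI stabilizes the box scaled by any $\theta<(1-\rho)/(2K_G\rho)$, even against time-varying perturbations. Taking $C=0$ shows that the joint spectral radius of a product-form interval matrix is at most $4.57$ times the largest spectral radius of its members. By transposition, Theorem 1 also holds for state feedback with known $B$.

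**Corollary 1.** *Suppose some LTI gain, possibly designed with knowledge of $A$, has rate at most $\rho_0$ on all matrices within entrywise distance $r_0$ of $A$. Let $N$ be as in Lemma 1, with $r_N\le r_0/2$. With probability at least $1-2\delta$, the LMI built from the data is feasible for every*
$$\varrho>(1+4K_Gr_N/r_0)\,\rho_0,$$
*and its gain satisfies $\operatorname{spr}(A-LC)\le\varrho$.*

*Proof.* Put $\theta=2r_N/r_0$. On the events of Lemma 1, the box $\tilde A\pm R/\theta$ lies within distance $r_0$ of $A$. Hence $\rho_{\rm lin}(R/\theta)\le\rho_0$. Apply (3) to $R/\theta$, and then part (i). ∎

## 5 Results on Sub-Optimal Observer Analysis

We first remove every restriction on the competing gain.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $\tilde A$, $C$ and product-form $R$,*
$$\rho_{\rm nl}(R)\le\rho_{\rm LMI}(R)\le c_0(\log 2n)^{1/4}\rho_{\rm nl}(R).$$
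*For every $k\ge1$ there is an instance with equal radii and $n=2^k+k$ for which $\rho_{\rm nl}\le3$ and $\rho_{\rm lin}\ge(k/8)^{1/4}$.*

The proof is in Appendix C. The lower bound applies to all LTI gains, so the logarithmic loss does not come from the LMI.

We next evaluate a given static gain. For a Schur stable matrix $F=\tilde A-LC$, define the real stability radius
$$r(F,R)=\inf\{\theta\ge0:\ \operatorname{spr}(F+\Delta)\ge1\text{ for some real }|\Delta|\le\theta R\}.$$
For lightly damped systems, a common Lyapunov function can underestimate this radius by any factor (Section 6.2). A different method is needed.

**Theorem 3.** *There are an absolute constant $c_1$ and a deterministic polynomial-time algorithm which, given a Schur stable $F$ and product-form $R$, returns $\hat r$ with*
$$\hat r\le r(F,R)\le c_1\hat r.$$

The proof is in Appendix D. For a complex matrix $G$, let $\mu(G)$ be the reciprocal of the least value of $\max_{ij}|\Theta_{ij}|$ over real $\Theta$ with $\det(I-\Theta G)=0$. Set $\mu(G)=0$ if there is no such $\Theta$. The main step is an entrywise counterpart, up to constants, of the spectral-norm formula of [11].

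**Lemma 4.** *Let $G=U+iQ$ with $U,Q$ real and $Q\ne0$. Let $K\ge1$, and let $u,v\in[-1,1]^n$ satisfy $q:=u^\top Qv\ge\|Q\|_{\infty\to1}/K$. Put*
$$\lambda=u^\top Gv,\qquad X=U-\frac{\operatorname{Re}\lambda}{q}Q,\qquad Y=Q-\frac{Qvu^\top Q}{q}.$$
*Then, up to factors depending only on $K$,*
$$\mu(G)\asymp\|X\|_{\infty\to1}+|\lambda|\sqrt{\|Y\|_{\infty\to1}/q}.$$

The last theorem gives two limits on these algorithms.

**Theorem 4.** *Fix $0<\varepsilon<1/4$.*

*(i) It is NP-hard to approximate $\rho_{\rm lin}(R)$ within $\sqrt{\pi/2}-\varepsilon$, even for equal radii.*

*(ii) For general $R\ge0$, it is NP-hard to approximate $r(F,R)$ within $n^{1-\varepsilon}$, even when $R$ is diagonal.*

The proof is in Appendix E. Unless P = NP, the best polynomial-time factor for the optimal rate therefore lies between $1.25$ and $4.57$. Part (ii) strengthens the constant-factor hardness in [5].

## 6 Examples

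The examples below are evaluated analytically.

### 6.1 Comparison with Gershgorin Design

Let $\tilde A=\begin{bmatrix}0&2\\0&0\end{bmatrix}$ and $C=[1\;\,0]$. No static gain changes the entry $2$, so the row test of [1] fails however small the intervals are. In contrast, $\rho_{\rm LMI}(R)\to0$ as $R\to0$, by Theorem 1 and the nilpotency of $\tilde A$.

### 6.2 The Trade-off between Rate and Radius

Let $\tilde A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $C=0$, $a=(2,\eta)$ and $b=(1,\eta)$. At $\eta=0$, the characteristic polynomials are $z^2-sz+1$ with $|s|\le2$. Hence $\rho_{\rm lin}(R)\to1$ as $\eta\to0$.

Alternating $s=\pm2\theta$ gives a two-step matrix with determinant $1$ and trace $-2-4\theta^2$. Therefore
$$\rho_{\rm LMI}(\theta R)\ge\theta+\sqrt{1+\theta^2}\ge1+\theta.$$
The linear dependence on $\theta$ in (3) is thus necessary, and the constant $4.57$ cannot be lowered below $1+\sqrt2$. Multiplying $\tilde A$ and $R$ by $\rho<1$ shows that the factor $1-\rho$ in Remark 1 is necessary for any common Lyapunov function.

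### 6.3 Radii without Product Form

Fix $k\ge1$. Let $E$ be a Taylor polynomial of $e^{k\zeta}$, of positive degree so large that $|E(\zeta)E(-\zeta)|\le2$ for $|\zeta|\le1/2$. Connect the filters $z^{-2}E(1/z)$ and $z^{-2}E(-1/z)$ in a loop through gains $s_1,s_2\in[-1,1]$. Realize each filter by a shift register followed by an output register, so that each gain is one entry of the state matrix.

For constant gains, the nonzero eigenvalues solve $s_1s_2E(1/z)E(-1/z)=z^4$, so they have modulus below $2$. The choice $s_1=s_2=(-1)^t$ turns the second filter into a copy of the first. The equation $E(1/z)=z^2$ has a real root $z\ge k^{1/3}$, and the loop then has a solution growing at that rate. Hence no common Lyapunov function gives a dimension-free guarantee for general radii.

## 7 Conclusion

Regression produces intervals of product form. For these intervals, both the optimal LTI decay rate and the stability radius of a given static gain can be approximated within universal constants. Nonlinear gains improve the rate against time-varying perturbations by at most order $(\log n)^{1/4}$, and this is sharp.

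Two questions remain open.

- Can the largest stabilizable radius be approximated within a constant when there is no decay margin? Theorem 3 needs no margin but evaluates a given gain, while the synthesis in Remark 1 loses a factor of order $1-\rho$.
- What is the best constant in Theorem 1? It lies between $1+\sqrt2$ and $1+2K_G$.

## Appendix A. Proof of Lemma 1

Let $\Xi$ collect the last noise vectors of the roll-outs. It is independent of $Z$, and the estimation error is $\Xi Z^\top V^{-1}-\gamma[A\;B]V^{-1}$.

Given $Z$, entry $(i,j)$ of the first term is a centered Gaussian with variance at most $\sigma_w^2b_j^2$. The same entry of the second term has modulus at most $\gamma M\sqrt{(V^{-2})_{jj}}\le\sqrt\gamma Mb_j$. A union bound proves the first claim.

The columns of $Z$ are independent centered Gaussians with covariance $\Sigma\succeq\operatorname{diag}(\sigma_w^2I,\sigma_u^2I)$. By [22, Section 5.3], with probability at least $1-\delta$ the least singular value of $\Sigma^{-1/2}Z$ is at least
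$$\sqrt N-\sqrt{n+m}-\sqrt{2\log(1/\delta)}\ge\sqrt N/2.$$
Then $V\succeq N\Sigma/4$, so $b_j\le2/(\sigma_w\sqrt N)$. ∎

## Appendix B. Proofs of Lemmas 2 and 3 and Theorem 1

### B.1 Proof of Lemma 2

Choose an LTI gain with $\operatorname{spr}\mathcal A(\Delta)<\rho$ throughout the box. Let $\Phi_k$ be the upper left $n\times n$ block of $\mathcal A(0)^{k-1}$. Along a hidden trajectory, the gain started at $\zeta_0=0$ receives zero input and produces zero output. Hence the $\Phi_k$ reproduce hidden trajectories.

Fix real vectors with $|u|\le b$ and $|v|\le a$. The function
$$f(\zeta)=\sum_{k\ge1}u^\top\Phi_kv\,(\zeta/\rho)^k$$
is holomorphic in the unit disc. Suppose $f(\zeta)$ is real with $|f(\zeta)|\ge1$. Then $\Delta=vu^\top/f(\zeta)$ lies in the box. By the rank-one determinant formula, $\mathcal A(\Delta)$ has the eigenvalue $\rho/\zeta$, a contradiction.

Thus $(1+f)/(1-f)$ is holomorphic and omits $(-\infty,0]$. Let $h$ be its principal square root, and put $\omega=(h-1)/(h+1)$. Then $|\omega|<1$, $\omega(0)=0$, and
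$$f=\frac{2\omega}{1+\omega^2}=\frac1{2i}\left(\frac{1+i\omega}{1-i\omega}-\frac{1-i\omega}{1+i\omega}\right).$$
Both fractions in parentheses have positive real part and equal $1$ at the origin. By Carathéodory's inequality, their Taylor coefficients have modulus at most $2$. Therefore $|u^\top\Phi_kv|\le2\rho^k$. ∎

### B.2 Proof of Lemma 3

*Step 1: common weights.* For a probability vector $p$, write $|u|_p^2=\sum_ip_iu_i^2$. Grothendieck's factorization theorem [17] states that every real matrix $E$ admits probability vectors $p,q$ with
$$|u^\top Ev|\le K_G\|E\|_{\infty\to1}|u|_p|v|_q\quad\text{for all real }u,v.$$
Let $p^k,q^k$ be such vectors for $E_k=D_b\Phi_kD_a$. Put
$$\kappa=\rho/\varrho,\qquad g=\frac{cK_G\kappa}{1-\kappa}<1,\qquad \pi_k=(1-\kappa)\kappa^{k-1},$$
and let $\bar p=\sum_k\pi_kp^k$ and $\bar q=\sum_k\pi_kq^k$. For finite sequences $(u_t)$ and $(v_j)$, two applications of Cauchy–Schwarz give
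$$\begin{aligned}\sum_{t>j}\varrho^{j-t}u_t^\top E_{t-j}v_j&\le g\sum_k\pi_k\Big(\sum_t|u_t|_{p^k}^2\Big)^{1/2}\Big(\sum_j|v_j|_{q^k}^2\Big)^{1/2}\\&\le g\Big(\sum_t|u_t|_{\bar p}^2\Big)^{1/2}\Big(\sum_j|v_j|_{\bar q}^2\Big)^{1/2}.\end{aligned}$$

Set $p=\sqrt g\,\bar p+(1-\sqrt g)\mathbf 1/n$, and define $q$ likewise. The same bound holds for these positive weights, with $\sqrt g$ in place of $g$. Let
$$S=\operatorname{diag}(q_i/a_i^2),\qquad T=\operatorname{diag}(b_i^2/p_i),$$
so that $a^\top Sa=b^\top T^{-1}b=1$.

For a hidden trajectory, take $v_j=\varrho^{-j}D_a^{-1}w_j$ and maximize over $u_1,\dots,u_k$. Every initial segment of the trajectory is hidden, so
$$\sum_{t=1}^k\varrho^{-2t}\|d_t\|_T^2\le g\sum_{j=0}^{k-1}\varrho^{-2j}\|w_j\|_S^2.\tag{4}$$

*Step 2: a quadratic storage function.* Align hidden trajectories at their final time and pad them with initial zeros. They then form a vector space. On this space consider the quadratic form
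$$J=\sum_{j=0}^{k-1}\varrho^{2(k-1-j)}\big(\|w_j\|_S^2-g^{-1}\|d_j\|_T^2\big).$$
By (4), $J\ge g^{-1}\varrho^{-2}\|d_k\|_T^2\ge0$.

A quotient of a Hilbert seminorm is a Hilbert seminorm. Hence the infimum of $J$ over trajectories ending at $x$ is a quadratic form $x^\top Px$. The length-one trajectory $w_0=x$ is hidden, so
$$g^{-1}\varrho^{-2}T\preceq P\preceq S.\tag{5}$$
In particular, $\Omega:=\varrho^2P-T\succeq(g^{-1}-1)T\succ0$.

If $Ce=0$, any hidden trajectory ending at $e$ can be extended by one step with any input $w$. This gives
$$\|\tilde Ae+w\|_P^2\le\|e\|_\Omega^2+\|w\|_S^2\qquad(e\in\ker C).$$

*Step 3: the gain.* Let $\Pi$ be the $\Omega$-orthogonal projection onto $\ker C$. The matrix $\tilde A(I-\Pi)$ vanishes on $\ker C$. It therefore equals $LC$ for $L=\tilde A(I-\Pi)C^+$, where $C^+$ is the pseudoinverse. Since $\tilde A-LC=\tilde A\Pi$ and $\|\Pi e\|_\Omega\le\|e\|_\Omega$, all $e,w$ satisfy
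$$\|(\tilde A-LC)e+w\|_P^2\le\varrho^2\|e\|_P^2-\|e\|_T^2+\|w\|_S^2.\tag{6}$$
By a Schur complement, (6) is equivalent to the block inequality in (2) with $W=PL$. ∎

### B.3 Proof of Theorem 1

(i) For $w=\Delta e$, Cauchy–Schwarz gives $|w_i|\le a_ib^\top|e|\le a_i\|e\|_T$. Hence $\|w\|_S\le\|e\|_T$, and (6) proves the claim.

(ii) We have $\|\Phi_k\|_{\theta R}=\theta\|\Phi_k\|_R$. Apply Lemma 2, then Lemma 3 with $c=2\theta$, and let $\rho\downarrow\rho_{\rm lin}(R)$.

(iii) We may take $\varepsilon<1$ rational. Let $\varrho_*$ be the right side of (3). Since $\Phi_1=I$, Lemma 2 gives $\rho_{\rm lin}\ge a^\top b/2$. The zero gain bounds $\rho_{\rm lin}$ by the largest row sum of $|\tilde A|+R$. A geometric grid of ratio $1+\varepsilon$ and polynomial size therefore contains a point
$$\varrho_0\in[(1+\varepsilon)^3\varrho_*,(1+\varepsilon)^4\varrho_*]$$
and its successor.

Apply B.2 at rate $\varrho_0$ to the vectors $(1+\varepsilon)\theta a$ and $(1+\varepsilon)b$. For $\rho$ close enough to $\rho_{\rm lin}(R)$, we have $g\le1/(1+\varepsilon/2)$. The weights are at least $(1-\sqrt g)/n$. By (5), the eigenvalues of $S,T,P,\Omega$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. Consequently $\|W\|\le2^{\mathrm{poly}}$.

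Now multiply $\varrho_0$ and $S$ by $1+\varepsilon$. The block matrix in (2) then dominates $\frac\varepsilon4\operatorname{diag}(\Omega,S,P)$, formed from the original matrices. Both scalar expressions in (2), for the vectors $\theta a$ and $b$, are at most $1/(1+\varepsilon)$.

The feasible set thus contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. The ellipsoid method finds a rational point of such a set in polynomial time [23]. Run it with this time bound at every grid point, keep the least successful rate, and rescale $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

The inequality $\rho_{\rm nl}\le\rho_{\rm LMI}$ follows from Theorem 1(i). Write $|e|_b=b^\top|e|$ and $|w|_a=\max_i|w_i|/a_i$.

*Step 1: a bound on hidden trajectories.* Suppose a causal law achieves rate $\rho$. We claim that every hidden trajectory satisfies
$$|d_k|_b\le\max_{j<k}(3\rho)^{k-j}|w_j|_a.\tag{7}$$

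Suppose (7) fails at some length $k_0$. Let $H>1$ be the largest ratio of its two sides over nonzero trajectories of length at most $k_0$. Take a maximizer, of length $k$, scaled so that the right side is $\rho^k$. Maximality, applied to its initial segments, gives
$$|w_j|_a\le3^{j-k}\rho^j,\quad |d_j|_b\le H3^{j-k}\rho^j\quad(j<k),\qquad |d_k|_b=H\rho^k.$$
Continue the recursion with $w_j=0$ for $j\ge k$. For signs $s_\tau$, $\tau\ge-k$, define
$$e_t=\sum_{\tau=-k}^ts_\tau\rho^\tau d_{t-\tau}-\sum_{j=0}^{t-1}\tilde A^{t-1-j}\phi_j,\qquad \omega_t=\sum_{\tau=-k}^ts_\tau\rho^\tau w_{t-\tau},$$
where $\phi_j$ is the output of the law. Then $e_{t+1}=\tilde Ae_t+\omega_t-\phi_t$ and $|\omega_t|_a\le\rho^t/2$.

Since $Cd_j=0$ for $j<k$, induction shows that $\phi_t$ depends only on the signs with $\tau\le t-k$. Therefore
$$e_t=h_t+s_{t-k}\rho^{t-k}d_k+\sum_{j<k}s_{t-j}\rho^{t-j}d_j,$$
where $h_t$ depends only on the signs with $\tau<t-k$. For $t=0,1,\dots$ in turn, choose $s_{t-k}$ so that the sum of the first two terms has norm at least $H\rho^t$. The last sum has norm at most $H\rho^t/2$, whatever the later signs are. Thus
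$$|e_t|_b\ge\rho^t/2\ge|\omega_t|_a.$$
The matrices $\Delta_t=\omega_t(D_b\operatorname{sign}e_t)^\top/|e_t|_b$ satisfy $|\Delta_t|\le R$ and $\Delta_te_t=\omega_t$. We obtain a solution of (1) with $\rho^{-t}e_t\not\to0$. This contradiction proves (7).

*Step 2: linear extension.* Maurey's theorem [19] states that an operator from a subspace of a type 2 space into a cotype 2 space extends to the whole space. Its norm increases by at most an absolute multiple of the product of the type and cotype constants. The space $\ell_2(\ell_\infty^n)$ has type 2 constant $O(\sqrt{\log2n})$, and $\ell_1^n$ has bounded cotype 2 constant.

By (7), the map
$$\big((3\rho)^\ell D_a^{-1}w_{k-\ell}\big)_{\ell\ge1}\longmapsto D_bd_k,$$
defined on hidden trajectories with $w_j=0$ for $j<0$, is a linear contraction from a subspace of $\ell_2(\ell_\infty^n)$ to $\ell_1^n$. Extend it with norm at most $\Lambda$, where $1\le\Lambda=O(\sqrt{\log2n})$. Let $U_\ell$ be the blocks of the extension.

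The matrices $\Phi_\ell=(3\rho)^\ell D_b^{-1}U_\ell D_a^{-1}$ reproduce hidden trajectories, and $\|\Phi_\ell\|_R\le\Lambda(3\rho)^\ell$. All trajectories of length one are hidden, so $\Phi_1=I$, and (7) gives $\|\Phi_1\|_R\le3\rho$. Hence $\|\Phi_\ell\|_R\le(3\sqrt\Lambda\rho)^\ell$ for every $\ell$. Lemma 3 yields $\rho_{\rm LMI}\le3(1+K_G)\sqrt\Lambda\,\rho$.

*Step 3: sharpness.* Let $J$ be the $2^k\times k$ matrix whose rows are all sign vectors. Then $\|Jc\|_\infty=\|c\|_1$, and $E=2^{-k}J^\top$ satisfies $EJ=I$. With $e=(x,y)\in\mathbb R^{2^k}\times\mathbb R^k$ and $\eta=2^{-k}$, take
$$\tilde A=\begin{bmatrix}0&0\\E&0\end{bmatrix},\qquad a=(\mathbf 1,\eta\mathbf 1),\qquad b=(\eta\mathbf 1,\mathbf 1).\tag{8}$$
Choose $C$ with kernel $\{(Jc,0):c\in\mathbb R^k\}$. The change of coordinates $x\mapsto\eta x$ makes all radii equal to $\eta$ and preserves all rates.

The output determines the coset $x+\operatorname{range}J$. Let $\hat x$ be an element of least sup norm in that coset, and inject $\phi=(0,E\hat x)$. Then
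$$\|E(x-\hat x)\|_1=\|x-\hat x\|_\infty\le2\|x\|_\infty.$$
Put $\Psi=\max(\|x\|_\infty,\|y\|_1)$, so that $|e|_b\le2\Psi$. The next state satisfies $\|x^+\|_\infty\le2\Psi$ and $\|y^+\|_1\le(2+2k\eta)\Psi\le3\Psi$. Hence $\rho_{\rm nl}\le3$.

Now let $\rho>\rho_{\rm lin}$, and let $E'$ be the lower left block of $\Phi_2$ from Lemma 2. The hidden inputs $w_0=(Jc,0)$, $w_1=0$ show that $E'J=I$. Let $f_s$ be the columns of $E'$, and let $\xi$ be a uniform random sign vector. Khintchine's inequality gives
$$k=\operatorname{tr}(E'J)\le\sqrt k\sum_s\|f_s\|_2\le\sqrt{2k}\;\mathbb E\sum_s|\xi^\top f_s|\le\sqrt{2k}\,\|E'\|_{\infty\to1}\le2\sqrt{2k}\,\rho^2.$$
Thus $\rho\ge(k/8)^{1/4}$. ∎

## Appendix D. Proofs of Lemma 4 and Theorem 3

In this appendix, an unmarked matrix norm is $\|\cdot\|_{\infty\to1}$, and $E(u,v)=u^\top Ev$.

### D.1 Proof of Lemma 4

Implied constants depend only on $K$. Put $\xi=Qv/q$, $\eta=Q^\top u/q$ and $\sigma=|\lambda|\sqrt{\|Y\|/q}$. Then $\|\xi\|_1,\|\eta\|_1\le K$, and
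$$\|Y\|\lesssim q\le|\lambda|,\qquad \sigma\lesssim|\lambda|,\qquad|\lambda|\,\|Y\|/q\lesssim\sigma.\tag{9}$$
Moreover,
$$G=X+(\lambda/q)Q=H+iY+\lambda\xi\eta^\top,$$
where $H=X+(\operatorname{Re}\lambda/q)Y$ is real and $\|H\|\lesssim\|X\|+\sigma$.

*Upper bound.* Suppose $y=\Theta Gy\ne0$, and let $\delta=\max|\Theta_{ij}|$. Multiply $y$ by a complex unit so that $\lambda\eta^\top y=i\tau$ with $\tau$ real. Put $y_1=\|\operatorname{Re}y\|_\infty$ and $y_2=\|\operatorname{Im}y\|_\infty$. Since $\eta^\top\operatorname{Re}y=\tau q/|\lambda|^2$, we have $|\tau|\le K|\lambda|^2y_1/q$. The real and imaginary parts of $y=\Theta Gy$ give
$$\begin{bmatrix}y_1\\y_2\end{bmatrix}\le\delta\begin{bmatrix}\|H\|&\|Y\|\\\|Y\|+K^2|\lambda|^2/q&\|H\|\end{bmatrix}\begin{bmatrix}y_1\\y_2\end{bmatrix}.$$
The displayed nonnegative matrix therefore has spectral radius at least $1/\delta$. By (9), that radius is $\lesssim\|X\|+\sigma$. Hence $\mu(G)\lesssim\|X\|+\sigma$.

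*Rank-one perturbations.* If real vectors $f,h$ satisfy $Q(f,h)=0$, then
$$|X(f,h)|\le\mu(G)\|f\|_\infty\|h\|_\infty.\tag{10}$$
Indeed, $G(f,h)=X(f,h)$ is real. If it is nonzero, $\Theta=hf^\top/G(f,h)$ makes $I-\Theta G$ singular.

For $u',v'\in[-1,1]^n$, set $\bar u=u'-(\xi^\top u')u$ and $\bar v=v'-(\eta^\top v')v$. These vectors have sup norm at most $1+K$, and
$$Q(\bar u,v)=Q(u,\bar v)=0,\qquad Q(\bar u,\bar v)=Y(u',v').$$
By (10), $|X(\bar u,v)|$ and $|X(u,\bar v)|$ are $\lesssim\mu(G)$. Also $X(u,v)=0$.

Choose real $s,s'$ with $|s|=|s'|\lesssim1$ and $ss'q=-Y(u',v')$. Then $Q(\bar u+su,\bar v+s'v)=0$, so (10) also gives $|X(\bar u,\bar v)|\lesssim\mu(G)$. Expanding $X(u',v')$ proves $\|X\|\lesssim\mu(G)$.

*Rank-two perturbations.* It remains to prove $\sigma\lesssim\mu(G)$ when $\sigma>4(1+K)^2\|X\|$. Choose $u',v'$ with $Y(u',v')=\|Y\|$. Then
$$[u\;\bar u]^\top G[v\;\bar v]=\begin{bmatrix}\lambda&x_1\\x_2&h\end{bmatrix},\qquad h=x_3+\lambda\|Y\|/q,$$
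with real $|x_i|\le\sigma/4$. In particular, $\operatorname{Im}h=\|Y\|$ and $|h|\lesssim\sigma$. For
$$\Theta=[v\;\bar v]\begin{bmatrix}d&s\\-s&0\end{bmatrix}[u\;\bar u]^\top,$$
direct expansion gives
$$\det(I-\Theta G)=(1+sx_1)(1-sx_2)-\lambda(d-s^2h).$$
By the intermediate value theorem, some $s\in(0,2/\sigma)$ satisfies $(1+sx_1)(1-sx_2)=s^2\sigma^2$. Take $d=s^2(\sigma^2/\lambda+h)$. This number is real, because $\operatorname{Im}(\sigma^2/\lambda)=-\|Y\|$. The determinant vanishes, and $|d|\lesssim1/\sigma$ by (9). Thus $\max|\Theta_{ij}|\lesssim1/\sigma$. ∎

### D.2 Proof of Theorem 3

Put $G(z)=D_b(zI-F)^{-1}D_a$. Continuity of eigenvalues gives
$$1/r(F,R)=\sup_{|z|=1}\mu(G(z)).$$

*Step 1: one frequency.* Alon and Naor [20] give a deterministic polynomial-time algorithm that finds sign vectors with $E(u,v)\ge\|E\|/K$, for an absolute constant $K$. Apply it to $Q$, and then to $X$ and $Y$. By Lemma 4, this approximates $\mu(G)$ within a constant factor whenever $G$ has rational real and imaginary parts and $Q\neq0$. At $z=\pm1$, the matrix $G$ is real and $\mu(G)=\|G\|$, so one application suffices.

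*Step 2: a formula independent of $u,v$.* With all four vectors ranging over $[-1,1]^n$, define
$$\begin{aligned}\alpha(U,Q)&=\max|U(u',v')Q(u,v)-U(u,v)Q(u',v')|,\\ \beta(Q)&=\max|Q(u',v')Q(u,v)-Q(u',v)Q(u,v')|.\end{aligned}$$
Use Lemma 4 with $K=1$, so that $q=\|Q\|$. Replacing $U$ by $X$ does not change $\alpha$. The matrix $Q-Y$ has rank one and norm $q$. These two facts give
$$q\|X\|\le\alpha\le2q\|X\|,\qquad q\|Y\|\le\beta\le4q\|Y\|.$$
Also $|\lambda|\le\|G\|\le\|X\|+|\lambda|$ and $\|Y\|\le2q$. Hence, with absolute constants,
$$\mu(G)\asymp\frac{\alpha(U,Q)+\|G\|\sqrt{\beta(Q)}}{\|Q\|}.\tag{11}$$

By conjugation, it suffices to treat $z=\pm(1+i\tau)/(1-i\tau)$ for $0\le\tau\le1$. Let
$$\Lambda(\tau)=(1+\tau^2)(I+F^2)\mp2(1-\tau^2)F=(1+\tau^2)(zI-F)(\bar zI-F),$$
and let $d=\det\Lambda>0$. Then $G=(\hat U+i\tau\hat Q)/d$, where
$$\hat U=D_b\big(\pm(1-\tau^2)I-(1+\tau^2)F\big)\operatorname{adj}(\Lambda)D_a,\qquad\hat Q=\mp2D_b\operatorname{adj}(\Lambda)D_a.$$
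For $\tau>0$, the right side of (11) equals
$$\frac{\alpha(\hat U,\hat Q)+\|\hat U+i\tau\hat Q\|\sqrt{\beta(\hat Q)}}{d\,\|\hat Q\|}.\tag{12}$$

Each of the five quantities $\alpha$, $\beta$, $\|\hat U+i\tau\hat Q\|$, $d$ and $\|\hat Q\|$ is a norm of a real polynomial array $f(\tau)$ that can be computed in polynomial time. This norm lies between $\max_j|f_j|$ and $\sum_j|f_j|$.

Each array is either identically zero or nowhere zero on $[0,1]$. Indeed, $G$ and $\hat Q$ are invertible. The array for $\beta$ vanishes only if $n=1$, and the array for $\alpha$ vanishes only if $F$ is a multiple of $I$. In both cases it vanishes identically, and we discard it.

*Step 3: polynomially many frequencies.* Let an array $f$ have $\ell$ entries of degree at most $D$, where $D\ge1$. Say that an interval with midpoint $c$ and half-length $h$ *passes* if
$$\sum_j\sum_{k\ge1}\frac{|f_j^{(k)}(c)|h^k}{k!}\le\frac12\max_j|f_j(c)|.$$
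On such an interval, the norm of $f$ stays between $1/2$ and $3/2$ times its midpoint value. Starting from $[0,1]$, bisect every interval that fails for some array.

Suppose all complex roots of the nonzero entries of $f$ are at distance at least $4\ell Dh$ from $c$. Factoring $f_j$ bounds its inner sum by
$$|f_j(c)|\Big(\big(1+\tfrac1{4\ell D}\big)^D-1\Big)\le\frac{|f_j(c)|}{2\ell},$$
so the interval passes. There are at most $\ell D$ roots. Thus only $O(\ell^2D^2)$ intervals fail at each depth.

After clearing denominators, $g=\sum_jf_j^2$ is an integer polynomial that is positive on $[0,1]$. Its minimum is either an endpoint value, and hence at least $1$, or a nonzero root of the nonzero integer polynomial $y\mapsto\operatorname{Res}_\tau(g',y-g)$. The coefficients of this resultant have polynomial length. Cauchy's root bound therefore gives $\min g\ge2^{-\mathrm{poly}}$. All derivatives in the test are at most $2^{\mathrm{poly}}$, so every interval passes at some polynomial depth.

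We obtain polynomially many intervals, on each of which (12) varies by an absolute factor. Apply Step 1 at their midpoints and at $z=\pm1$. The largest value approximates $1/r(F,R)$ within an absolute factor. ∎

## Appendix E. Proof of Theorem 4

(i) Let $E$ be a nonzero integer $k\times k$ matrix, and put $\omega=\|E\|_{\infty\to1}^{1/2}\ge1$. Use (8) with two blocks of size $k$, with $C=0$ and $0<\eta\le1/k$. As before, a change of coordinates makes the radii equal.

Choose sign vectors with $u^\top Ev=\omega^2$. Placing $vu^\top$ in the upper right block of $\Delta$ gives spectral radius $\omega$. Conversely, every matrix in the box expands the norm $\max(\|x\|_\infty,\|y\|_1/\omega)$ by at most $\omega+2k\eta$. Hence
$$\omega\le\rho_{\rm lin}\le\omega+2k\eta.$$
Approximating $\|E\|_{\infty\to1}$ within any fixed factor below $\pi/2$ is NP-hard [21]. Taking $k\eta$ to be a sufficiently small constant proves (i).

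(ii) We reduce from monotone one-in-three satisfiability [24], with $d$ variables. Let $\mathcal T\subset\mathbb R^{d+1}$ be the subspace defined by $t_i+t_j+t_l=-t_0$ for each clause $\{i,j,l\}$. The instance is satisfiable exactly when $\mathcal T$ contains a sign vector with $t_0=1$.

*Construction.* Fix an integer $k\ge1$, and let $\mathcal G=\{j/(3k):j\in\mathbb Z,\ |j|\le2k\}$. Build a forest with hubs $0,\dots,d$. For each ordered pair $(h,h')$ of the form $(0,i)$ or $(i,0)$ with $i\ge1$, and each $c\in\mathcal G$, attach two leaves to hub $h$. Label them by the linear forms $\pm(t_{h'}-ct_h)$. Label hub $h$ by $t_h$.

Let $x(t)$ be the vector of labels, $\nu=O(dk)$ its length, and $J$ the adjacency matrix of the forest. Then $Jx(t)$ is zero at each hub and equals $t_h$ at each leaf of hub $h$. Let $\Gamma$ be one half of the orthogonal projection onto $x(\mathcal T)^\perp$. For a vector $s$ supported on the leaves, put
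$$H(s)=\frac{J+3\operatorname{diag}s}{\nu+3k},\qquad F(s)=\begin{bmatrix}-H(s)&\Gamma-I\\I&0\end{bmatrix}.$$
The matrices with $\|s\|_\infty\le1$ form an interval matrix with center $F(0)$, diagonal radius matrix $R$ and dimension $n=2\nu$.

*Stability criterion.* Let $\|s\|_\infty\le k$, so that $H(s)$ has spectral norm at most $1$. Every eigenvalue $z$ of $F(s)$ has a complex unit vector $x$ with
$$(z^2I+zH(s)+I-\Gamma)x=0.$$
Thus $z^2+\kappa z+1-\chi=0$, where $\kappa=x^*H(s)x\in[-1,1]$ and $\chi=x^*\Gamma x\in[0,1/2]$. If $\chi>0$, both roots of this quadratic lie in the open unit disc.

Therefore $|z|\ge1$ forces $\Gamma x=0$. Then $x$ lies in the complexification of $x(\mathcal T)$ and is an eigenvector of $H(s)$. Some hub coordinate of $x$ is nonzero, and all hub coordinates of $H(s)x$ vanish. Hence $H(s)x=0$. Conversely, any such $x$ gives the eigenvalues $\pm i$.

Taking real or imaginary parts, we find that $F(s)$ fails to be Schur stable exactly when some nonzero $t\in\mathcal T$ satisfies
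$$t_h+3s_\ell x_\ell(t)=0\quad\text{for every leaf }\ell\text{ of every hub }h.\tag{13}$$
In particular, $F(0)$ is stable.

*The gap.* A satisfying sign vector has $|x_\ell(t)|\ge1/3$ at every leaf. Equation (13) then has a solution with $\|s\|_\infty\le1$, so $r(F(0),R)\le1$.

Conversely, suppose (13) holds with $\|s\|_\infty\le k$. Then $|t_h|\le3k|t_{h'}-ct_h|$ for every pair $(h,h')$ and every $c\in\mathcal G$. Each point of $[-2/3,2/3]$ is within $1/(6k)$ of $\mathcal G$. Hence $t_h\ne0$ implies $|t_{h'}|>\frac23|t_h|$, and all coordinates of $t$ are nonzero.

Scale $t$ so that $t_0=1$. Then $2/3<|t_i|<3/2$ for every $i$. In each clause, the sum of the three signs is an odd integer within $3/2$ of $-1$, so it equals $-1$. The instance is therefore satisfiable.

Unsatisfiable instances thus have $r(F(0),R)\ge k$. Taking $k=d^{\lceil2/\varepsilon\rceil}$ gives a polynomial reduction with $k>n^{1-\varepsilon}$ for all large $d$. ∎
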